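# Which Tailoring Variables Allow Inference for an Optimal Dynamic Treatment Rule?

Claude

*Autonomous unpublished manuscript*

Consider a sequential multiple assignment randomized trial (SMART) in which $n$ subjects are randomized at each of $T$ time points. Covariates are recorded between randomizations, and an outcome is recorded at the end. For each time point $t$, the investigator chooses the tailoring variables $V(t)$ on which treatment may depend. The best rule under this restriction is called $V$-optimal, and the goal is a confidence interval for its mean outcome.

Luedtke and van der Laan (2018), henceforth LvdL, study this target because a small $V$ should be easier to work with than the whole history. They obtain efficient inference once an estimated rule has regret $o_P(n^{-1/2})$, and they construct such a rule by backward induction under a margin condition. The construction requires each $V(t)$ to contain its predecessor, or else a Markov-type condition that makes forgetting harmless. The first requirement makes the dimension grow with time. The second is a strong restriction on the data distribution.

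We drop both requirements and determine exactly which choices of $V$ can be handled in polynomial time. The answer depends on how the sets of tailoring variables overlap and on the margin exponent $\beta\in(0,1]$. The value $\beta=1$ is the bounded-density case singled out by LvdL.

| Sets of tailoring variables | $\beta=1$ | $\beta<1$ |
|---|---|---|
| Every pair is nested | tractable | tractable |
| Every pair is nested or disjoint, and some pair is disjoint | tractable | intractable |
| Some pair overlaps without being nested | intractable | intractable |

In the tractable cases, a polynomial-time estimator attains the regret rate of a single decision in dimension $\max_t\dim V(t)$. With enough smoothness for that dimension, this gives efficient confidence intervals. In the intractable cases, no polynomial-time estimator converges uniformly at any polynomial rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

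A smaller $V$ therefore need not be easier. Take a continuous baseline covariate $W$ and a biomarker measured twice, as $X_0$ and $X_1$. The choice $V(0)=(W,X_0)$, $V(1)=(W,X_0,X_1)$ is tractable. Deleting $X_0$ from $V(1)$ makes it intractable at every finite order of smoothness, although efficient estimators still exist. Deleting $W$ from both sets as well makes it tractable again when $\beta=1$.

## 1 The Estimation Problem

The data are $n$ i.i.d. copies of $O=(L(0),A(0),\ldots,L(T-1),A(T-1),Y)\sim P_0$, with binary treatments. Write $A$ for the treatment sequence and $g(O)$ for the product of the known randomization probabilities. There is no censoring.

Let $X\in[0,1]^p$ collect all tailoring variables. A *pattern* is a list of nonempty sets $S_0,\ldots,S_{T-1}\subseteq\{1,\ldots,p\}$, where $V(t)=X_{S_t}$ is a function of the history preceding $A(t)$. The pattern is fixed as $n$ grows, and $p^*=\max_t|S_t|$. We call the pattern

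- a *chain* if any two of its sets are nested, in either time order;
- *laminar* if any two are nested or disjoint;
- *crossing* if it is not laminar.

A rule $d$ makes a decision $d_t(V(t))$ in a finite set $\mathcal U_t$. All our results hold under each of two conventions. Under the first, $\mathcal U_t=\{0,1\}$ and the decision is the treatment. Under the second, which is that of LvdL, treatment may also depend on past treatments, and $\mathcal U_t$ is the set of tables $\{0,1\}^t\to\{0,1\}$. In either case a vector $u$ of decisions determines a treatment sequence $a(u)$. We write $d(x)=(d_t(x_{S_t}))_t$.

Let $q_a$ be the density of $X$ under the $g$-computation distribution for the static sequence $a$, and put
$$F(a,x)=q_a(x)\,E(Y_a\mid X_a=x),\qquad F(u,x)=F(a(u),x).$$
For any payoff $G(u,x)$, write $G[d]=\int G(d(x),x)\,dx$. The mean outcome under $d$ is
$$\Psi_d(P_0)=P_0Z_d=F[d],\qquad Z_d=\frac{Y\,1\{A=a(d(X))\}}{g(O)}.\tag{1}$$
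Our target is $\psi_0=\Psi(P_0)=\sup_dF[d]$, and $R(d)=\psi_0-F[d]$ is the regret.

Let $\lambda$ be Lebesgue measure and $\Delta(d,d')=\lambda\{x:d(x)\ne d'(x)\}$. The margin assumption is:
$$\text{for every }d\text{ there is an optimal }d^*\text{ with }\ \Delta(d,d^*)\le K\,R(d)^{\beta/(1+\beta)}.\tag{MA}$$
This is the condition of Tsybakov (2004), with ties allowed.

If $S_0\subseteq S_1\subseteq\cdots$ and the $q_a$ are bounded above and below, (MA) follows from the margin assumptions of LvdL on the blip functions, imposed after every treatment history. To see this, let $d^*$ follow $d$ until $d$ would give a strictly suboptimal treatment, and act optimally from then on. The regret is the expected sum of the absolute blips at the mistakes of $d$. Hence $R(d)\ge c\rho\{\Delta(d,d^*)-C\rho^\beta\}$ for all $\rho>0$, and optimizing over $\rho$ gives (MA).

Let $\mathcal L(K)$ be the set of payoffs that are bounded by $K$ and $K$-Lipschitz in $x$ for the maximum norm. For $K\ge1$, the model $\mathcal M(K,\beta)$ consists of the distributions for which

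- $|Y|\le K$, $g\ge1/K$ for every treatment sequence, and $X$ has density at most $K$;
- $F\in\mathcal L(K)$, and (MA) holds.

For $s>1$, the submodel $\mathcal M_s(K,\beta)$ also requires each $F(a,\cdot)$ to have Hölder norm of order $s$ at most $K$. We set $\mathcal M_1=\mathcal M$. No Markov condition is imposed.

A polynomial-time estimator is a possibly randomized algorithm that reads digits of the data and halts in $n^{O(1)}$ steps. If it returns a rule, that rule must be evaluable in polynomial time.

## 2 Classification of Tailoring Patterns

Call a pattern *tractable at $\beta$* if, for every $K$, some polynomial-time estimator $\psi_n$ and some $c>0$ satisfy
$$\sup_{P_0\in\mathcal M(K,\beta)}E|\psi_n-\psi_0|=O(n^{-c}).$$

**Theorem 1.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\beta\in(0,1]$. A pattern is tractable at $\beta$ if and only if either it is a chain, or it is laminar and $\beta=1$.*

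We now give a sharper form of each direction. The positive direction needs no complexity assumption.

### 2.1 Rules with Small Regret

The maximal sets $B_1,\ldots,B_m$ of a laminar pattern are disjoint. *Block* $j$ consists of the time points with $S_t\subseteq B_j$. Write $d^j$ for the part of $d$ in block $j$, and $x^j=x_{B_j}$. The *block payoff* is
$$Q_{j,d}(v,x^j)=\int F\big((v,d^{-j}(x)),x\big)\,dx^{-j}.\tag{2}$$
It is the payoff for decisions $v$ in block $j$ when the other blocks follow $d$. It is a density-weighted regression function of at most $p^*$ variables. An *$r$-accurate regression step* takes $j$ and $d$ and returns an estimate of $Q_{j,d}$ with supremum-norm error at most $r$. Any learner may be used.

**Theorem 2.** *Let $P_0\in\mathcal M(K,\beta)$ and $0<r\le1/2$. The constants below depend only on $K$ and the pattern.*

*(a) For any pattern, given an estimate of $F$ with supremum-norm error at most $r$, exhaustive search finds a rule with regret at most $Cr^{1+\beta}$.*

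*(b) Suppose the pattern is a chain, or that it is laminar and $\beta=1$. Then a rule with regret at most $Cr^{1+\beta}$ can be found with $O(\log(1/r))$ $r$-accurate regression steps and $O(r^{-p^*}\log(1/r))$ further arithmetic operations.*

Part (b) rests on the following lemma, which uses no margin assumption. A *grid* payoff or rule is one that is constant in $x$ on the cubes of side $1/N$, where $N$ is a power of two.

**Lemma 1.** *Fix a laminar pattern on $p$ coordinates, finite decision sets, $K\ge1$ and $\eta\in(0,1]$. There are $\epsilon>0$ and $C<\infty$ with the following property. Let $0<\delta\le\epsilon$ and $N\ge1/\epsilon$. Let $d$ be a grid rule, and let $G$ be a grid payoff within $\epsilon$ of $\mathcal L(K)$ in supremum norm. Then in $CN^p$ operations one can find a grid rule $d^+$ such that*
$$G[d^+]\ge G[d^*]-\eta\delta^2\quad\text{for every rule }d^*\text{ with }\Delta(d,d^*)\le\delta.\tag{3}$$
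*If instead $G\in\mathcal L(K)$ is unknown, the same conclusion can be reached from $C$ grid estimates of its block payoffs, each with error at most $\eta\delta/(17m)$, and $CN^{p^*}$ operations.*

The idea is that changing other blocks on a set of measure $\delta$ changes a block payoff by $\delta$ times a Lipschitz function. That function can be guessed from a finite list whose length does not depend on $\delta$. This fails when two time points share a variable, because the change may be concentrated on a few values of that variable.

The lemma also explains the role of $\beta=1$. A rule with regret $R$ is within $\delta=KR^{\beta/(1+\beta)}$ of an optimal rule. The error $\eta\delta^2$ is a fixed fraction of $R$ exactly when $\beta=1$.

### 2.2 Intractable Patterns

**Theorem 3.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and consider either of the following cases.*

*(a) The pattern is laminar but not a chain, $\beta<1$ and $s=1$.*

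*(b) The pattern is crossing, $\beta=1$ and $s\ge1$ is arbitrary.*

*Then there is a $K$ such that no polynomial-time estimator of $\psi_0$ has expected error $O(n^{-c})$ uniformly over $\mathcal M_s(K,\beta)$, for any $c>0$. The same holds for the expected regret of an estimated rule.*

Since $\mathcal M_s(K,1)\subseteq\mathcal M_s(K,\beta)$, case (b) covers every $\beta\le1$. The hard trials have independent uniform covariates and fair-coin randomization. Under the first convention they also have a unique optimal rule.

## 3 Confidence Intervals for the $V$-Optimal Mean Outcome

For bounded functions $\mu_t$ of $(\bar L(t),\bar A(t))$, define
$$D(d,\mu)=Z_d-\sum_t\Big\{\mu_t-E\big[\mu_t\mid\bar L(t),\bar A(t-1)\big]\Big\}.$$
The conditional expectations involve only the known randomization, and $P_0D(d,\mu)=\Psi_d(P_0)$ for every $\mu$. With $\mu_t^d=E[Z_d\mid\bar L(t),\bar A(t)]$, the function $D(d,\mu^d)-\Psi_d(P_0)$ is the usual efficient influence curve for a fixed rule. For $T=2$ it is given in equation (22.4) of LvdL.

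**Theorem 4.** *Let $P_0\in\mathcal M(K,\beta)$. Let $\hat d$ be an estimator with $R(\hat d)=o_P(n^{-1/2})$, and let $\hat\mu$ be uniformly bounded.*

*(a) Suppose every optimal rule gives the same treatment sequence as $d_0$ at almost every $x$. Then $\Psi$ is pathwise differentiable at $P_0$ in the nonparametric model with known $g$, with efficient influence curve $D(d_0,\mu^{d_0})-\psi_0$. If $\hat\mu$ is $L_2(P_0)$-consistent for $\mu^{d_0}$, then the cross-validated mean of $D(\hat d,\hat\mu)$, with a fixed number of folds, is asymptotically linear with this influence curve.*

*(b) Without uniqueness, fit $(\hat d,\hat\mu)$ on half the sample and average $D(\hat d,\hat\mu)$ over the other half. The resulting Wald interval is asymptotically valid for $\psi_0$, provided the conditional variance of $D(\hat d,\hat\mu)$ stays bounded away from zero.*

**Corollary 1.** *Under the pattern conditions of Theorem 2(b), a polynomial-time estimator satisfies*
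$$\sup_{P_0\in\mathcal M_s(K,\beta)}E\,R(\hat d)\le C\left(\frac{\log^2n}{n}\right)^{s(1+\beta)/(2s+p^*)},$$
*so Theorem 4 applies when $2s\beta>p^*$. For any pattern, exhaustive search attains this bound with $p$ in place of $p^*$.*

For example, let each treatment respond only to the current value of a scalar biomarker, and let $\beta=1$. Then $p^*=1$, and a Lipschitz $F$ suffices for any fixed number of time points. For a crossing pattern with $\beta=1$ and $s>p/2$, root-$n$ inference is statistically possible, yet Theorem 3 excludes every uniform polynomial rate in polynomial time.

## 4 Discussion

Under the bounded-density margin condition, the boundary of tractability is laminarity. Laminar patterns include rules that use only the latest measurement, rules whose memory is reset between phases of care, and rules that combine separate earlier measurements in a final decision. Sliding windows are crossing. So are rules that pair a continuous baseline covariate with the latest biomarker.

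An investigator with a crossing pattern can enlarge the sets until they are laminar. This cannot lower the optimal mean outcome, although it may raise $p^*$, and (MA) must then hold for the new pattern. Alternatively, the investigator can report the data-adaptive parameter of LvdL. Theorem 3 gives a reason to do so that persists at every finite order of smoothness.

The results have limits. The constant in Lemma 1 grows very quickly with $K$, $T$ and $p^*$, so the algorithm is not a practical recipe as it stands. The lower bounds concern the worst case over the model. The threshold $\beta=1$ for laminar patterns is shown to be sharp in the Lipschitz model, and further smoothness may lower it. We have not treated unknown treatment or censoring mechanisms.

## 5 Proofs

We use two elementary facts. The first is
$$|G[d]-G[d']|\le2\|G\|_\infty\,\Delta(d,d').\tag{4}$$
The second is that, for any pattern, a grid payoff is maximized by a grid rule. Indeed, write $x=(i+\xi)/N$ with $i$ integer and $\xi\in[0,1)^p$. For each $\xi$, the map $i\mapsto d((i+\xi)/N)$ defines a grid rule that obeys the pattern. The average over $\xi$ of the values of these rules is $G[d]$.

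*Proof (Lemma 1).* We use induction on the number of time points. With none there is nothing to prove. Three operations preserve $\mathcal L(K)$ and do not increase supremum-norm distances: maximizing over a decision, integrating out coordinates, and forming a block payoff. We first integrate out the coordinates that lie in no $S_t$.

*One block.* Some time point $t$ observes all remaining coordinates. Apply the induction hypothesis to the other time points and the payoff $G'=\max_{u_t}G$. Then let $d_t^+(x)$ attain this maximum, given the other decisions. We obtain
$$G[d^+]=G'[d^+_{-t}]\ge G'[d^*_{-t}]-\eta\delta^2\ge G[d^*]-\eta\delta^2.$$

*Several blocks.* Put $\kappa=\eta/(17m)$. For block $j$, let $\mathcal E_j$ be the set of payoffs with values in $\kappa\mathbb Z\cap[-3K,3K]$ that are constant on a fixed dyadic grid of mesh at most $\kappa/(4K)$. Every member of $\mathcal L(2K)$ on that block is within $\kappa$ of $\mathcal E_j$. The size of $\mathcal E_j$ does not depend on $\delta$ or $N$.

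For each $(e_1,\ldots,e_m)\in\prod_j\mathcal E_j$, we build a candidate $\tilde d$ one block at a time. Let $Q_j$ be the block payoff of $G$ for block $j$ when earlier blocks follow $\tilde d$ and later blocks follow $d$. Let $\hat Q_j$ be a grid function within $\kappa\delta$ of $Q_j$. When $G$ is known, take $\hat Q_j=Q_j$. Define
$$\tilde Q_j(v,x^j)=\hat Q_j(v,x^j)+\delta e_j(v,x^j)-10\kappa\delta\,1\{v\ne d^j(x^j)\}.$$
This is within $\epsilon+(3K+11)\delta$ of $\mathcal L(K)$. For small enough $\epsilon$, the induction hypothesis therefore applies to block $j$ with payoff $\tilde Q_j$, starting rule $d^j$, radius $\delta$, and $\kappa$ in place of $\eta$. Let $\tilde d^j$ be its output.

Write $\Delta_j=\Delta(\tilde d^j,d^j)$. For a payoff $Q$ and a rule $\pi$ on block $j$, write $Q\langle\pi\rangle=Q[\pi]-Q[d^j]$. We return the candidate with the largest score
$$\operatorname{sc}(\tilde d)=\sum_j\big\{\hat Q_j\langle\tilde d^j\rangle-2\kappa\delta\Delta_j\big\}.$$
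The sum $\sum_jQ_j\langle\tilde d^j\rangle$ telescopes to $G[\tilde d]-G[d]$. By (4), every candidate satisfies
$$G[\tilde d]-G[d]-4\kappa\delta\sum_j\Delta_j\ \le\ \operatorname{sc}(\tilde d)\ \le\ G[\tilde d]-G[d].\tag{5}$$

Now fix $d^*$ with $\Delta(d,d^*)\le\delta$. We choose $e_1,\ldots,e_m$ in turn. Define $Q_j^*$ like $Q_j$, but with the later blocks following $d^*$. The two integrands differ only on a set of $x^{-j}$ of measure at most $\delta$. Because the blocks are disjoint, this set does not depend on $(v,x^j)$. Hence $(Q_j^*-Q_j)/\delta$ is within $2\epsilon$ of $\mathcal L(2K)$. Taking $2\epsilon\le\kappa$, we can choose $e_j$ so that
$$\|\hat Q_j+\delta e_j-Q_j^*\|_\infty\le3\kappa\delta.$$
Using (4), then the guarantee for $\tilde d^j$, then (4) again,
$$\begin{aligned}Q_j^*\langle\tilde d^j\rangle-4\kappa\delta\Delta_j&\ge\tilde Q_j\langle\tilde d^j\rangle\\&\ge\tilde Q_j\langle d^{*j}\rangle-\kappa\delta^2\\&\ge Q_j^*\langle d^{*j}\rangle-17\kappa\delta^2.\end{aligned}$$
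The differences $Q_j^*[\tilde d^j]-Q_j^*[d^{*j}]$ telescope to $G[\tilde d]-G[d^*]$. This candidate therefore satisfies
$$G[\tilde d]-4\kappa\delta\sum_j\Delta_j\ge G[d^*]-\eta\delta^2.$$
Apply the lower bound in (5) to this candidate and the upper bound to the returned one. This gives (3).

The number of candidates is bounded, which gives the operation count and completes the induction. The argument for several blocks uses $G$ only through the $\hat Q_j$. Now that the first assertion is proved, that argument applies when $m=1$ as well, and it gives the second assertion. ∎

*Proof (Theorem 2).* We may assume that $r$ is below a small constant, since regret is at most $2K$. Take $N\in[K/r,2K/r]$ and replace each estimate by its values at the cell centers. Its error is then at most $2r$.

For (a), let $\hat d$ maximize $\hat F[\cdot]$ over grid rules, and hence over all rules. With $d^*$ from (MA), inequality (4) gives
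$$R(\hat d)\le4r\,\Delta(\hat d,d^*)\le4Kr\,R(\hat d)^{\beta/(1+\beta)}.$$
Thus $R(\hat d)\le(4Kr)^{1+\beta}$.

A chain has one block, so one regression step estimates the entire relevant payoff. Maximizing out the time points in order of decreasing $S_t$, as in the one-block case of Lemma 1, maximizes this estimate exactly. The preceding bound applies.

Now let the pattern be laminar and $\beta=1$. Take $\eta=1/(2K^2)$, take $\epsilon$ from Lemma 1, and put $\delta_i=2^{-i/2}\epsilon$. We construct rules $d_{(i)}$ with
$$R(d_{(i)})\le\delta_i^2/K^2.\tag{6}$$
Some rule on the grid of mesh $1/N_0$ has regret at most $2K/N_0$. Estimate the value of every rule on that grid, using one regression step each, and let $d_{(0)}$ be the best. Its regret is at most $2K/N_0+4r$. So (6) holds for $i=0$ when $N_0$ is a large constant.

Given (6), assumption (MA) places an optimal rule within $\delta_i$ of $d_{(i)}$. If $\eta\delta_i/(17m)\ge2r$, Lemma 1 with $G=F$ returns $d_{(i+1)}$ with regret at most $\eta\delta_i^2=\delta_{i+1}^2/K^2$. The iteration stops after $O(\log(1/r))$ rounds, when $\delta_i<34mr/\eta$. Then (6) bounds the regret by $Cr^2$. ∎

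*Proof (Theorem 3).* We use the following theorem of Valiant and Vazirani (1986). If a bounded-error randomized polynomial-time algorithm distinguishes Boolean circuits with no satisfying input from those with exactly one, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

We encode a circuit of either kind in a trial. Steps 1–5 use the first convention, and Step 6 treats the second. The constants $c$ and $C$ do not depend on the circuit.

**Step 1: a Boolean polynomial.** Give each wire a binary variable. Encode a NOT gate by $z_1+z_2=1$. Encode an AND gate with output $z_3$ by $z_1+z_2=2z_3+z_4$, where $z_4$ is a new variable. Require the output of the circuit to equal one. The resulting integer system $Mz=b$ has one binary solution if the circuit is satisfiable, and none otherwise. With two more bits $e_0,e_1$, consider
$$e_1-e_0-2\Big\{\|Mz-e_0M\mathbf1-(e_1-e_0)b\|_2^2+\sum_i\big[e_0(1-z_i)+z_i(1-e_1)\big]\Big\}.$$
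The expression in braces is a nonnegative integer. It vanishes only when all bits are zero, when all bits are one, or when $(e_0,e_1)=(0,1)$ and $Mz=b$.

Make a primed copy of every variable, and prime one factor of each quadratic monomial. Then subtract a large multiple of $\sum(z+z'-2zz')$, where the sum runs over all variables, including $e_0$ and $e_1$. We obtain a multilinear polynomial $H$ in $k$ variables, split into two equal groups. Each quadratic monomial has one variable from each group, and the coefficients are polynomially bounded integers. On $\{0,1\}^k$:

- $H(\mathbf0)=H(\mathbf1)=0$;
- $H=1$ at one further vertex if the circuit is satisfiable;
- $H\le-1$ at every other vertex.

Call the vertices with $H\ge0$ *special*. No two are adjacent, and they have different numbers of ones. Let $\Lambda$ be $1000+k$ plus four times the sum of the absolute coefficients. Then $\|\nabla H\|_1\le\Lambda$ on $[0,2]^k$, and the quadratic part satisfies $|H_2(z)|\le\Lambda\|z\|_1^2$. Put
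$$\varepsilon=\Lambda^{-2},\qquad\zeta=\Lambda^{-6},\qquad H_\theta(z)=H(z)+\theta\sum_iz_i,\qquad H_\theta^*=\max_{\{0,1\}^k}H_\theta.$$
Every nonspecial vertex has $H_\theta\le-1+k\theta_+\le H_\theta^*-1$.

**Step 2: a continuous version.** Let $\Omega$ be a disjoint union of intervals $\Omega_1,\ldots,\Omega_k$. Each consists of a *core* of length $\ell$ between two *shoulders* of length $\zeta\ell/2$. For $\tau>0$ and $f:\Omega\to[0,1]$, define
$$J(f)=\int_\Omega\alpha f+\tau\ell H(z),\qquad z_i=\frac1\ell\int_{\Omega_i}\phi f.$$
We use one design for each case of the theorem.

- (a) $\phi=1$, $\alpha=\tau\theta-\operatorname{dist}(\cdot,\text{cores})$, and $\tau\le\zeta\ell$.
- (b) $\alpha=\tau\theta$, and $\phi=1$ on the cores. On each shoulder, $\phi$ rises toward the core as a rescaled copy of $\xi^{s+1}/\{\xi^{s+1}+(1-\xi)^{s+1}\}$, $0\le\xi\le1$.

In (b) we may take $s$ to be an integer. Differentiation gives $|\phi'|\ge\phi(1-\phi)/(\zeta\ell)$ on the shoulders.

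The maximum of $J$ is attained, by weak compactness. Write $R_J(f)=\max J-J(f)$, and let $\bar z$ be the vector of averages of $f$ over the cores. Say that $f$ has *type* $z^\circ$ if $z^\circ$ is special and $\|\bar z-z^\circ\|_1\le8\varepsilon$.

*Claim 1. If $R_J(f)\le\varepsilon\tau\ell$, then $f$ has a type $z^\circ$, and $H_\theta(z^\circ)\ge H_\theta^*-1/4$.*

We have $|H(z)-H(\bar z)|\le\Lambda\zeta$. Replacing $f$ on the cores by a best vertex shows that
$$H_\theta^*-H_\theta(\bar z)\le\varepsilon+2\Lambda\zeta\le2\varepsilon.$$
By multilinearity, $H_\theta(\bar z)$ is the mean of $H_\theta$ under independent Bernoulli$(\bar z_i)$ coordinates. The nonspecial vertices therefore have total probability at most $2\varepsilon$. Some special vertex $z^\circ$ has probability at least $1/4$, which forces $H_\theta^*-H_\theta(z^\circ)\le8\varepsilon$. Its $i$th neighbor is nonspecial and has probability at least $|\bar z_i-z_i^\circ|/4$. Summing over $i$ proves the claim.

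Let $f^*$ maximize $J$, with vector $z^*$. The gradient of $J$ at $f^*$ is $b^*=\alpha+\tau h_i\phi$ on $\Omega_i$, where $h_i=\partial_iH(z^*)$.

*Claim 2. If $f$ has the same type as $f^*$, and $\sigma=\int\phi|f-f^*|$, then*
$$R_J(f)\ge\tfrac12\int|b^*|\,|f-f^*|\ge\Lambda\tau\sigma^2/\ell.\tag{7}$$

Let $z^\circ$ be the common type. Comparing it with its neighbors gives $|\theta+\partial_iH(z^\circ)|\ge3/4$. Since $\|z^*-z^\circ\|_1\le9\varepsilon$, it follows that $|\theta+h_i|\ge1/2$. Thus $|b^*|\ge\tau/2$ on the cores.

On each shoulder $b^*$ is monotone. Where $|b^*|\le\tau/4$, its slope has magnitude at least $\tau\phi/(4\zeta\ell)$. In design (a) this holds because the slope is $\pm1$. In design (b) it holds because $|b^*|\le\tau/4$ forces $|h_i|(1-\phi)\ge1/4$. Consequently,
$$\int\phi\,1\{|b^*|\le\rho\}\le16k\zeta\ell\rho/\tau\qquad(\rho\le\tau/4).$$
Equality of types gives $\sigma\le17\varepsilon\ell$, so we may take $\rho=4\Lambda\tau\sigma/\ell$. Then
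$$\int|b^*|\,|f-f^*|\ge\rho(\sigma-64k\zeta\Lambda\sigma)\ge2\Lambda\tau\sigma^2/\ell.$$
First-order optimality of $f^*$ gives the identity
$$R_J(f)=\int|b^*|\,|f-f^*|-\tau\ell H_2(z-z^*).$$
Its last term has magnitude at most $\Lambda\tau\sigma^2/\ell$. This proves (7).

**Step 3: the trial.** Choose $t<t'$ such that $S_t$ and $S_{t'}$ are disjoint in case (a), or overlap without being nested in case (b). From now on, $x$ denotes one coordinate in $S_t\setminus S_{t'}$, and $y$ denotes one in $S_{t'}\setminus S_t$. Place the first group of intervals on the $x$-axis and the second on the $y$-axis.

Steps 4 and 5 extend $\alpha$ to both axes, and extend $\phi|_{\Omega_i}$ to a function $\phi_i$ on its axis. Given these extensions, set
$$F=a_t\alpha(x)+a_{t'}\alpha(y)+\tau\ell H\Big(\big(a_t\phi_i(x)/\ell\big)_{i\le k/2},\big(a_{t'}\phi_i(y)/\ell\big)_{i>k/2}\Big)-\sum_{j\ne t,t'}a_j.\tag{8}$$
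Let $X$ be uniform and independent of fair-coin treatments. Let $Y=\pm C$ have conditional mean $F(A,X)$. The payoff in (1) is then this $F$.

Treating at any other time point loses exactly the measure treated, so it suffices to verify (MA) for the decisions at $t$ and $t'$. Given the shared coordinates, these two decisions are independent. Let $f$ be the function on the two axes that gives their conditional means, given the shared coordinates and $x$ or $y$ respectively. The conditional value is
$$\int\alpha f+\tau\ell H(z),\qquad z_i=\ell^{-1}\int\phi_if.$$
The measure of disagreement with a binary $f^*$ is at most the average of $\|f-f^*\|_1$ over the shared coordinates.

**Step 4: disjoint sets.** Take $\theta=-1/(2k)$. Only one vertex then has $H_\theta\ge H_\theta^*-1/4$. Choose $h$, and then $\ell\le h$, as fixed negative powers of $\Lambda$ such that
$$h\le\frac1{8\Lambda},\qquad kh^{1-\beta}\le1,\qquad(2k\ell)^{1/\beta-1}\le\frac{\varepsilon\zeta h}{4k^2}.$$
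This is possible because $\beta<1$. Put $\tau=\zeta h\ell$.

On each axis, center the cores at $2h,6h,10h,\ldots$. Let $\phi_i$ be the trapezoid that equals one within $h$ of the $i$th center and zero beyond $2h$. Use the formula of design (a) for $\alpha$ on $[0,1/2]$, and continue it with slope $2$ on $[1/2,1]$. Since $\tau\Lambda/(\ell h)\le1$, we have $F\in\mathcal L(C)$.

We first deal with the complement of $\Omega$. There,
$$\lambda\{|\alpha|\le\rho\}\le4k\min(\rho,h)+4\rho\le\min(5k\rho,C\rho^\beta).\tag{9}$$
Let $I=\int_{\Omega^c}|\alpha|\,|f-1\{\alpha>0\}|$. Let $\nu$ be the integral of $f$ over the part of $\Omega^c$ on which some $\phi_i$ is positive. On that part $\alpha\le-\zeta\ell/2$, so $I\ge\zeta\ell\nu/2$. By (9), also $I\ge\nu^2/(10k)$.

Reset $f$ to $1\{\alpha>0\}$ on $\Omega^c$. The linear term gains $I$, while the term involving $H$ changes by at most
$$\tau\Lambda(\nu+\nu^2/\ell)\le\zeta\ell\nu/8+\zeta\nu^2/8\le I/2.$$
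Therefore $\psi_0=\int\alpha_++\max J$, and the regret of $f$ is at least $I/2+R_J(f|_\Omega)$. By (9), the distance moved in the reset is at most $CI^{\beta/(1+\beta)}$.

On $\Omega$, the gradient $b^*$ is nonzero almost everywhere, so $f^*$ is binary. The distance $\sigma$ to $f^*$ is at most $2k\ell$. Claims 1 and 2 give
$$R_J(f)\ge\min\{\varepsilon\tau\ell,\ \Lambda\tau\sigma^2/\ell\}\ge\frac{\varepsilon\zeta h}{4k^2}\,\sigma^2\ge\sigma^{1+1/\beta}.$$
This proves (MA) with a constant that does not depend on the circuit.

Finally, $\max J\ge\tau\ell/2$ if the circuit is satisfiable, and $\max J\le\tau\ell\Lambda\zeta$ otherwise.

**Step 5: overlapping sets.** Let $w\in[-1/2,1/2]$ be a centered coordinate in $S_t\cap S_{t'}$. Take $\ell=\Lambda^{-6}$ and $\tau=\ell(\zeta\ell)^s/\Lambda$. Place the intervals in $[0,1/2]$, and let $\phi_i$ vanish off $\Omega_i$. On both axes use
$$\alpha(w,x)=w\cos\omega(x)+\cos(2\pi w)\sin\omega(x),\qquad\omega(x)=2\pi(2x-1)_+^{s+1}.$$
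The derivatives of $F$ through order $s$ are then bounded by $C$.

Off $\Omega$ the objective is linear and separates from the rest. The fixed function $\alpha$ has nonzero gradient on its zero set, so $\lambda\{|\alpha|\le\rho\}\le C\rho$. This gives the inequality required by (MA) off $\Omega$.

On $\Omega$ we have $\alpha=w$, which is design (b) with $\theta=w/\tau$. Write $J_w,R_w,f_w^*,b_w^*$ for the objects of Step 2. For each $\rho>0$ we will find a function $m_\rho$ such that, for all $f$,
$$\|f-f_w^*\|_{L_1(\Omega)}\le2R_w(f)/\rho+m_\rho(w),\qquad\int m_\rho(w)\,dw\le C\rho.\tag{10}$$
It is the sum of the contributions from three cases.

*Case 1: $|w|\ge2\Lambda\tau$.* At every $f$, the gradient of $J_w$ has the sign of $w$ and magnitude at least $|w|/2$. So $f_w^*=1\{w>0\}$ and $R_w(f)\ge|w|\,\|f-f_w^*\|_1/2$. The contribution $1\{|w|\le\rho\}$ suffices.

*Case 2: $|w|<2\Lambda\tau$, and $f$ has the type of $f_w^*$.* By (7), the contribution $\lambda\{|b_w^*|\le\rho\}$ suffices. To integrate it, note that $\Phi(w)=\max J_w$ is convex on $\mathbb R$, with slopes in $[0,1]$.

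Let $E$ be the part of $\{|b_w^*|\le\rho\}$ on one axis. Evaluate $J_{w+2\rho}$ at $f_w^*$ raised to one on $E$, and evaluate $J_{w-2\rho}$ at $f_w^*$ lowered to zero on $E$. Since $J_w$ is affine in the values on one axis,
$$\Phi(w+2\rho)+\Phi(w-2\rho)-2\Phi(w)\ge\rho\,\lambda(E).$$
The left side has integral at most $4\rho^2$ over $\mathbb R$. Adding the two axes gives $\int\lambda\{|b_w^*|\le\rho\}\,dw\le8\rho$.

*Case 3: $|w|<2\Lambda\tau$, and $f$ does not have that type.* For special $z$, let $\Phi_z(w)$ be the maximum of $J_w$ over functions of type $z$. By Claim 1,
$$R_w(f)\ge\gamma(w):=\min\Big\{\varepsilon\tau\ell,\ \min_{z\ne z'}|\Phi_z(w)-\Phi_{z'}(w)|\Big\}.$$
All slopes of $\Phi_z$ are within $9\varepsilon\ell$ of $\ell\sum_iz_i$. Special vertices have different numbers of ones, so each difference $\Phi_z-\Phi_{z'}$ is monotone, with slope at least $\ell/2$ in magnitude. Hence, for $v>0$,
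$$\lambda\{|w|<2\Lambda\tau:\gamma(w)\le v\}\le\frac{12v}\ell+\frac{4\Lambda v}{\varepsilon\ell}\le\frac{5\Lambda^3v}\ell.$$
Since $\|f-f_w^*\|_1\le2k\ell$, the contribution $2k\ell\,1\{|w|<2\Lambda\tau,\ \gamma(w)\le k\ell\rho\}$ suffices. Its integral is at most $10k^2\Lambda^3\ell\rho\le\rho$.

This proves (10). The three cases also show that $f_w^*$ is unique and binary for almost every $w$. As a unique maximizer it can be chosen measurably in $w$. Averaging (10) over the shared coordinates and optimizing over $\rho$ gives (MA) with $\beta=1$.

It remains to read off satisfiability. The contributions to $\psi_0$ from $\Omega^c$ and from $|w|\ge2\Lambda\tau$ come from known decisions. Riemann sums compute them to any inverse-polynomial accuracy. For the remaining $w$,
$$|\Phi(w)-\tau\ell H^*_{w/\tau}|\le3\Lambda^2\zeta\tau\ell,$$
so the integrated error is at most $12\Lambda^{-3}\tau^2\ell$. If the circuit is unsatisfiable, then $H_\theta^*=k\theta_+$. If it is satisfiable, then $H_\theta^*\ge k\theta_++(1-k|\theta|)_+$. The extra term contributes $\tau^2\ell/k$, which is much larger than the error.

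**Step 6: rules that use past treatments.** Write the first three terms of (8) as
$$a_tF_1(x)+a_{t'}F_2(y)+a_ta_{t'}F_{12}(x,y),$$
suppressing $w$. Put $\bar F_2=F_2+\int F_{12}\,dx$. Let $\chi$ be proportional to $(-\alpha)_+^{s+1}(2x-1)_+^{s+1}$, normalized so that $\int\chi\,dx=1$ for each $w$. The normalizer is bounded away from zero. Replace (8) by
$$a_tF_1+(1-a_t)a_{t'}\{\chi\bar F_2-F_{12}\}-C_1a_t\chi-C_2\sum_{j<t',\,j\ne t}a_j.$$
Here $C_1\ge\|\bar F_2\|_\infty$, and $C_2$ exceeds twice the supremum of the absolute value of the remaining expression by at least one. The smoothness bounds still hold.

Given a rule $d$, let $\nu$ be the measure of the set on which it uses a treatment appearing in the last sum. Suppressing those treatments gains at least $\nu$, so $\nu\le R(d)$. Let $f_1$ and $f_2$ be the conditional means of the table entries at $t$ and $t'$ for the all-zero history. After suppression, the conditional value equals the value from Step 3 minus
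$$\Big(\int f_1\chi\Big)\Big(C_1+\int f_2\bar F_2\Big).$$
This term is nonnegative, and it vanishes at the optimum $(f_1^*,f_2^*)$ found above. So $\psi_0$ is unchanged, and $(f_1,f_2)$ is within $CR(d)^{\beta/(1+\beta)}$ of that optimum.

Form an optimal rule $d^*$ from $d$ as follows. Replace those two entries by $f_1^*$ and $f_2^*$. At each $j<t'$ with $j\ne t$, set an entry to zero wherever its history has positive conditional probability, given $V(j)$, under the optimum.

These conditional probabilities are either zero or at least $c$. In Step 4, $\alpha$ takes each sign on a set of measure at least $c$. In Step 5, it does so on every line with $w$ fixed, because $\omega$ covers a full period. It also does so on every line with $x$ fixed, because there it has mean zero and is not identically zero. Compactness makes these bounds uniform. Moreover, $f_1^*=1\{\alpha>0\}$ except on $\Omega$, and in Step 5 the exception is confined to $|w|<2\Lambda\tau$.

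Consider a subject whose optimal path reaches an entry that was changed to zero. For this subject, either $d$ uses a penalized treatment, or its decision at $t$ differs from $f_1^*$. Each such entry is therefore changed on a set of measure at most $(\nu+\|f_1-f_1^*\|_1)/c$. This proves (MA) under the second convention.

**Step 7: the reduction.** All the trials constructed lie in one model $\mathcal M_s(K,\beta)$. In each, knowing $\psi_0$ to an accuracy that is inverse-polynomial in the circuit size decides satisfiability.

We can simulate $n$ observations in polynomial time. Draw the digits of $X$ on demand, and compute the outcome probabilities to accuracy $n^{-2}$. This changes the law of the sample by $O(1/n)$ in total variation. An estimator with expected error $O(n^{-c})$ would therefore decide satisfiability with polynomially large $n$, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. A rule with expected regret $O(n^{-c})$ would yield such an estimator, by averaging $Z_{\hat d}$ over a fresh sample. ∎

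*Proof (Theorem 4).* Under the uniqueness assumption in (a), (MA) and the bounded density give
$$P_0(Z_d-Z_{d_0})^2\le CR(d)^{\beta/(1+\beta)}.\tag{11}$$
Take a path $P_\epsilon$ with the same $g$ that is differentiable in quadratic mean with score $h$. The $Z_d$ are uniformly bounded, so
$$\Psi_d(P_\epsilon)=\Psi_d(P_0)+\epsilon P_0(Z_dh)+o(\epsilon)$$
uniformly in $d$. An $\epsilon^2$-optimal rule for $P_\epsilon$ thus has regret $O(|\epsilon|)$ under $P_0$. By (11), $\Psi(P_\epsilon)\le\psi_0+\epsilon P_0(Z_{d_0}h)+o(\epsilon)$. The rule $d_0$ gives the reverse inequality. Hence $\Psi$ and $\Psi_{d_0}$ have the same pathwise derivative.

Now condition on a training sample. The mean of $D(\hat d,\hat\mu)$ is $\psi_0-R(\hat d)=\psi_0+o_P(n^{-1/2})$. In (a), (11) shows that $D(\hat d,\hat\mu)$ converges to $D(d_0,\mu^{d_0})$ in $L_2(P_0)$. Chebyshev's inequality on each validation fold then gives asymptotic linearity. In (b), the conditional Lindeberg theorem applies to the bounded summands, and their sample variance is consistent. ∎

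*Proof (Corollary 1 and Theorem 1).* Section 6 constructs regression steps that, with probability $1-O(1/n)$, are all accurate to
$$r_n=C(\log^2n/n)^{s/(2s+p^*)}.$$
The same construction on all $p$ coordinates estimates $F$. Theorem 2 then gives the corollary.

For the "if" part of Theorem 1, take $s=1$, fit $\hat d$ on half the sample, and average $Z_{\hat d}$ over the other half. The "only if" part is Theorem 3. ∎

## 6 An Estimator for Hölder-Smooth Trials

Split the training sample into $C\log n$ parts of size $n'\asymp n/\log n$, and use a new part for each regression step. The rule supplied to a step is then independent of the data used in that step.

Let $\Pi_h$ be the kernel of the Lebesgue $L_2$ projection onto piecewise polynomials of degree less than $s$, on cubes of side $h$. Let $(v,d^{-j})$ denote the rule that makes the constant decisions $v$ in block $j$ and otherwise follows $d$. Set
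$$\hat Q_{j,d}(v,x^j)=\frac1{n'}\sum_iZ_{(v,d^{-j})}(O_i)\,\Pi_h(x^j,X_i^j).$$
The mean of this estimator is the projection of $Q_{j,d}(v,\cdot)$. By (2), that function has Hölder norm at most $K$, however irregular $d$ is. The bias is therefore $O(h^s)$.

Apply Bernstein's inequality to the $O(h^{-p^*})$ coefficients. With probability at least $1-n^{-2}$, the stochastic error is at most
$$C\left\{\sqrt{\frac{\log n}{n'h^{p^*}}}+\frac{\log n}{n'h^{p^*}}\right\}.$$
Taking $h\asymp(\log^2n/n)^{1/(2s+p^*)}$ gives accuracy $r_n$. Rounding to $O(\log n)$ digits adds negligible error, so the procedure also runs in polynomial time when bit operations are counted.

Supply these steps to the algorithm of Theorem 2(b), and evaluate the resulting rule as in Theorem 4.

## 7 Notes and Further Reading

The sequential description of optimal rules is due to Murphy (2003) and Robins (2004). Inference for the $V$-optimal mean outcome was developed by van der Laan and Luedtke (2015) and LvdL, and exceptional laws were treated by Luedtke and van der Laan (2016). The chain case of Theorem 2 is essentially the supremum-norm bound in Theorem 22.5 of LvdL, which follows Audibert and Tsybakov (2007). Theorem 4 uses the argument of LvdL and Zheng and van der Laan (2010). Chen, Chen and Gao (2025) give recent results for a single time point.

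For restricted classes of rules, Luedtke and Chambaz (2017) show that empirical maximization over a Donsker class has regret $o_P(n^{-1/2})$, taking the near-maximizer as given. Sakaguchi (2021, 2024) shows that backward induction can be suboptimal over restricted classes, and the first of these papers studies simultaneous maximization as an alternative. These results do not determine when the maximization can be carried out in polynomial time.

Representation (1) is an instance of the static reduction of Witsenhausen (1988). Nestedness conditions that permit sequential solution appear in Ho and Chu (1972) and Lauritzen and Nilsson (2001). Without a margin condition, nonnested team problems have long been known to be hard (Papadimitriou and Tsitsiklis 1986). See Tewolde et al. (2023) for games with imperfect recall. What is new in Theorem 3 is that the margin constant stays bounded as the encoded instance grows, at every $\beta<1$ for disjoint sets and at $\beta=1$ for overlapping sets.

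Guessing the influence of an optimal solution and replacing its parts one at a time comes from approximation schemes for dense problems (Goldreich, Goldwasser and Ron 1998; Arora, Karger and Karpinski 1999). Karpinski and Schudy (2009) apply such schemes to a shrinking set of undecided variables. Bernasconi and Malavolta (2026) guess messages from a net in multilinear optimization at constant accuracy. Using an error bound to turn approximate local steps into geometric convergence is standard in optimization. To our knowledge, Lemma 1 and the laminar classification have not appeared before.
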